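# A note on an elementary proof of the Cibulka–Fabian open mapping theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Cibulka and Fabian extended Graves' theorem to a mapping between Banach spaces which is defined on a closed bounded convex set and is approximated there, with a small enough error, by a compact convex family of linear operators that are uniformly open on this set. Their proof uses Michael's selection theorem and Schauder's fixed point theorem. We prove the same statement, with the same constants, using only the separation of convex sets in $\mathbb{R}^m$ and a geometric series. The main step adapts Blackwell's approachability argument from the theory of repeated games.

**Keywords** Open mapping · Graves theorem · Convex constraints · Strict pre-derivative · Approachability

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 47J07

Graves' theorem [12] says that a mapping which is close enough to a surjective linear operator is open with a linear rate. The book by Dontchev and Rockafellar [9] describes its place in variational analysis. This note gives short proofs of the two theorems of Cibulka and Fabian [4]. Our main concern is the second one, in which a whole family of operators replaces the single operator of Graves.

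All spaces are real. The closed ball in $X$ with center $x$ and radius $r$ is $B_X(x,r)$, and $\mathcal{L}(X,Y)$ is the space of bounded linear operators from $X$ to $Y$ with the operator norm. We write $\operatorname{dom}\Phi$, $\operatorname{gph}\Phi$ and $\operatorname{rge}\Phi$ for the domain, graph and range of a multivalued mapping $\Phi : X \rightrightarrows Y$.

The first theorem is a relative version of the Robinson–Ursescu theorem. Call a set $A$ *locally star-shaped at* $p \in A$ if, for some $a>0$, we have $p+t(A-p)\subset A$ for all $t\in[0,a]$. Call it *locally conic at* $p$ if $A-p$ coincides with a cone in a neighborhood of the origin.

**Theorem 1** ([4, Theorem 1]) *Let $X$ and $Y$ be Banach spaces and let $\Phi : X\rightrightarrows Y$ have bounded domain. Assume that $\operatorname{gph}\Phi$ is locally star-shaped at its point $(x_0,y_0)$ and that $\operatorname{rge}\Phi$ is locally conic at $y_0$. Then there are $c>0$ and $\varepsilon_0>0$ such that*

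$$\Phi\big(B_X(x_0,\varepsilon)\big)\supset \operatorname{rge}\Phi\cap B_Y(y_0,c\varepsilon)\quad\text{for all}\quad \varepsilon\in(0,\varepsilon_0].$$

*If $y_0$ is an interior point of $\operatorname{rge}\Phi$, the intersection with $\operatorname{rge}\Phi$ can be omitted.*

The second theorem adds a convex constraint to a result of Páles [14].

**Theorem 2** ([4, Theorem 2]) *Let $X$ and $Y$ be Banach spaces and let $\delta$, $r$, $R$ be positive numbers with $r>\delta R$. Consider a closed convex set $K$ with $x_0\in K\subset B_X(x_0,R)$, a continuous mapping $F:K\to Y$, and a non-empty compact convex set $\mathcal{T}\subset\mathcal{L}(X,Y)$. Assume that for any distinct $k_1,k_2\in K$ some $T\in\mathcal{T}$ satisfies*

$$\|F(k_1)-F(k_2)-T(k_1-k_2)\|_Y<\delta\|k_1-k_2\|_X, \tag{1}$$

*and that*

$$T(K-x_0)\supset B_Y(0,r)\quad\text{for all}\quad T\in\mathcal{T}. \tag{2}$$

*Then, given $c\in(0,r/R-\delta)$, the point $x_0$ has a neighborhood $U$ in $K$ such that*

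$$F\big(K\cap B_X(x,\varepsilon)\big)\supset B_Y\big(F(x),c\varepsilon\big)\quad\text{for all}\quad x\in U\quad\text{and}\quad\varepsilon\in(0,R]. \tag{3}$$

Any proof has to use the convexity of $\mathcal{T}$.

*Example 1* Let $K$ be the unit disc in the Euclidean plane $X$, and let $Y=\mathbb{R}$, $x_0=0$ and $F\equiv 0$. Let $\mathcal{T}$ be the circle of all linear functionals of norm one. Every vector is annihilated by some member of $\mathcal{T}$, so (1) holds for every $\delta>0$. Also, (2) holds with $r=R=1$. Yet $F$ is not open.

The difficulty in Theorem 2 is a circularity. To change the value of $F$ by $v$, we would like to make a step $h$ with $Th=v$, where $T$ is the operator that (1) provides for this step. But $T$ is known only after $h$ has been chosen. In [4], which builds on [14], the dependence of $h$ on $T$ and that of $T$ on $h$ are both shown to be lower semi-continuous. Michael's theorem then gives two continuous selections, and Schauder's theorem gives a fixed point of their composition.

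Another route, suggested by a referee of [4], goes through regularity criteria based on Ekeland's principle. Cibulka, Fabian and Ioffe [6] and Cibulka and Fabian [5] treat families of operators by such a criterion; see also [7] on the method. The criterion replaces the iteration, but one still has to produce a step that decreases the residual. There are also unconstrained results for inner product or reflexive spaces which need no compactness; see Fabian [10], Fabian and Preiss [11], and the statement in [2, Theorem 2.9]. These do not cover arbitrary Banach spaces.

We do not try to match $h$ with $T$. Instead, we split the step into $N$ short ones. Up to a small tolerance, the errors caused by using the wrong operator lie in one finite-dimensional space, which we equip with an inner product. Each short step is chosen so that, whichever operator turns up, the new error has a non-positive inner product with the sum of the previous errors. Then $N$ errors of order $1/N$ add up to $O(1/\sqrt N)$.

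This way of controlling a sum of vectors is due to Blackwell [3]. Comparing the vectors with auxiliary points of the target set, as we do, follows Bernstein and Shimkin [1]. The use of separation and a Euclidean norm in non-smooth inversion goes back to Clarke [8], and the final iteration is that of Graves, kept inside $K$ as in [4]. The contribution of this note is to put Blackwell's argument in place of the selection and fixed point theorems. No result of these papers is assumed below.

For Theorem 1 we use the scaling idea of [4], which needs to be applied only once.

*Proof of Theorem 1* Translate so that $x_0=0$ and $y_0=0$. Choose $a\in(0,1]$, $R>0$, $\gamma>0$ and a cone $P$ such that $t\operatorname{gph}\Phi\subset\operatorname{gph}\Phi$ for $t\in[0,a]$, $\operatorname{dom}\Phi\subset B_X(0,R)$, and $\operatorname{rge}\Phi\cap B_Y(0,\gamma)=P\cap B_Y(0,\gamma)$.

Let $t\in(0,a]$ and $y\in\operatorname{rge}\Phi\cap B_Y(0,t\gamma)$. Then $y/t\in P\cap B_Y(0,\gamma)$, so $y/t\in\Phi(x)$ for some $x\in B_X(0,R)$. Hence $y\in\Phi(tx)\subset\Phi(B_X(0,tR))$. This is the assertion with $c=\gamma/R$ and $\varepsilon_0=aR$. In the case of an interior point, take $\gamma$ so small that $B_Y(0,\gamma)\subset\operatorname{rge}\Phi$. □

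The proof of Theorem 2 rests on the following lemma on approximate solutions.

**Lemma 1** *Let $\delta,\rho>0$, let $C$ be a convex set with $0\in C\subset B_X(0,\rho)$, and let $\mathcal{T}\subset\mathcal{L}(X,Y)$ be non-empty, compact and convex. Assume that $G:C\to Y$ satisfies hypothesis (1), with $C$ and $G$ in place of $K$ and $F$, and that $v\in T(C)$ for all $T\in\mathcal{T}$. Then for every $\theta>\delta\rho$ there is $u\in C$ such that*

$$\|G(u)-G(0)-v\|_Y\le\theta.$$

*Proof* Fix $\eta>0$ with $(\delta+2\eta)\rho<\theta$. Choose $T_1,\dots,T_m\in\mathcal{T}$ such that every member of $\mathcal{T}$ is within distance $\eta$ of one of them, and choose $h_j\in C$ with $T_jh_j=v$. Put

$$H=\operatorname{conv}\{h_1,\dots,h_m\},\qquad E=\operatorname{span}\{T_ih_j: 1\le i,j\le m\},\qquad D=E\cap B_Y(v,\eta\rho).$$

The space $E$ is finite-dimensional, so it carries an inner product whose norm $|\cdot|$ satisfies $\|\cdot\|_Y\le|\cdot|$ on $E$. The sets $H$ and $D$ are non-empty and compact. Let $M$ be the maximum of $|T_ih-e|$ over $1\le i\le m$, $h\in H$ and $e\in D$.

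We claim that for every $z\in E$ there are $h\in H$ and $e\in D$ such that

$$\langle z,T_ih-e\rangle\le 0\quad\text{for all}\quad i=1,\dots,m. \tag{4}$$

Let $e$ maximize $\langle z,\cdot\rangle$ on $D$. If no $h\in H$ satisfies (4), then the compact convex set $\{(\langle z,T_ih-e\rangle)_{i=1}^m : h\in H\}$ misses the cone $(-\infty,0]^m$. Separating the two strictly in $\mathbb{R}^m$, we get $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that $T:=\sum_i\lambda_iT_i$ satisfies

$$\langle z,Th\rangle>\langle z,e\rangle\quad\text{for all}\quad h\in H.$$

By convexity $T\in\mathcal{T}$, so $\|T-T_j\|\le\eta$ for some $j$. Then $Th_j=v+(T-T_j)h_j$ belongs to $D$, which contradicts the choice of $e$. This proves the claim.

Fix $N\in\mathbb{N}$ and put $u_0=0\in X$ and $z_0=0\in E$. For $k=1,\dots,N$ in turn, proceed as follows. Let $g_k\in H$ and $e_k\in D$ be given by the claim for $z=z_{k-1}$, and put

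$$u_k=u_{k-1}+\tfrac1N g_k\in\tfrac kN H\subset C.$$

By (1) and the choice of $T_1,\dots,T_m$, there is $S_k\in\{T_1,\dots,T_m\}$ such that

$$\big\|G(u_k)-G(u_{k-1})-\tfrac1N S_kg_k\big\|_Y\le\frac{(\delta+\eta)\rho}{N} \tag{5}$$

(if $g_k=0$, any $S_k$ will do). Put $z_k=z_{k-1}+S_kg_k-e_k\in E$.

Since (4) holds for every $i$, it holds for the operator $S_k$. Therefore

$$|z_k|^2=|z_{k-1}|^2+2\langle z_{k-1},S_kg_k-e_k\rangle+|S_kg_k-e_k|^2\le|z_{k-1}|^2+M^2,$$

and so $\|z_N\|_Y\le|z_N|\le M\sqrt N$. Finally,

$$G(u_N)-G(0)-v=\sum_{k=1}^N\Big(G(u_k)-G(u_{k-1})-\tfrac1N S_kg_k\Big)+\frac1N\sum_{k=1}^N(e_k-v)+\frac{z_N}{N}.$$

By (5) and the definition of $D$, the norm of the right-hand side is at most $(\delta+\eta)\rho+\eta\rho+M/\sqrt N$. As $M$ does not depend on $N$, this is less than $\theta$ for large $N$, and we take $u=u_N$. □

*Proof of Theorem 2* Let $\gamma=\sup\{\|T\|:T\in\mathcal{T}\}$. Since $r>(c+\delta)R$, there is $\alpha>0$ such that $\tilde r:=r-\gamma\alpha$ and $\rho:=R+\alpha$ satisfy $\tilde r>(c+\delta)\rho$. Put $U=K\cap B_X(x_0,\alpha)$. Fix $x\in U$, $\varepsilon\in(0,R]$ and $y\in B_Y(F(x),c\varepsilon)$, and let $C=K-x$. Then $0\in C\subset B_X(0,\rho)$, and (2) gives

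$$T(C)=T(K-x_0)-T(x-x_0)\supset B_Y(0,\tilde r)\quad\text{for all}\quad T\in\mathcal{T}. \tag{6}$$

Put

$$\theta=\tilde r-c\rho,\qquad t_n=\frac{c\varepsilon}{\tilde r}\Big(\frac{\theta}{\tilde r}\Big)^n,\qquad s_n=\sum_{0\le i<n}t_i\qquad(n=0,1,\dots).$$

Then $\delta\rho<\theta<\tilde r$ and $\sum_{n\ge0} t_n=\varepsilon/\rho<1$. We construct points $w_n$ such that

$$w_n\in x+s_nC\subset K\quad\text{and}\quad\|y-F(w_n)\|_Y\le t_n\tilde r. \tag{7}$$

Start with $w_0=x$. If $w_n$ satisfies (7), then by convexity $w_n+t_nC\subset x+s_{n+1}C\subset K$. So the mapping $G(u):=F(w_n+t_nu)/t_n$ is defined on $C$, and it inherits (1) from $F$. By (6) and (7), Lemma 1 applies to $v=(y-F(w_n))/t_n$. It gives $u\in C$ such that $w_{n+1}:=w_n+t_nu$ satisfies

$$\|F(w_{n+1})-y\|_Y\le t_n\theta=t_{n+1}\tilde r.$$

Thus (7) holds for $n+1$.

We have $\sum_n\|w_{n+1}-w_n\|_X\le\rho\sum_nt_n=\varepsilon$. Hence $(w_n)$ converges to some $w\in K\cap B_X(x,\varepsilon)$, and $F(w)=y$ by (7) and continuity. □

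As in [4], Theorem 2 can be expressed in terms of the strict pre-derivatives of Ioffe [13]. A set $\mathcal{T}_0\subset\mathcal{L}(X,Y)$ *generates a strict pre-derivative* of $F:K\to Y$ at $x_0\in K$ if for every $\kappa>0$ there is $\Delta>0$ with the following property: for any $k_1,k_2\in K\cap B_X(x_0,\Delta)$, some $T\in\mathcal{T}_0$ satisfies

$$\|F(k_1)-F(k_2)-T(k_1-k_2)\|_Y\le\kappa\|k_1-k_2\|_X.$$

Following [14] and [4], let $\chi$ be the infimum of those $\alpha>0$ for which $\mathcal{T}_0$ contains a finite $\alpha$-net of itself. Let $\sigma$ be the supremum of those $\beta\ge0$ for which $T\big(K\cap B_X(x_0,1)-x_0\big)\supset B_Y(0,\beta)$ for all $T\in\mathcal{T}_0$.

The next statement is [4, Corollary 1], with essentially the same derivation, except that we require $\mathcal{T}_0$ to be convex. This hypothesis is not listed there, but it cannot be omitted: the circle in Example 1 generates a strict pre-derivative of $F\equiv0$ and has $\chi=0<1=\sigma$.

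**Corollary 1** *Let $X$ and $Y$ be Banach spaces, let $K\subset X$ be closed and convex, and let $F:K\to Y$ be continuous. Assume that a convex set $\mathcal{T}_0\subset\mathcal{L}(X,Y)$ generates a strict pre-derivative of $F$ at $x_0\in K$, and that $\chi<\sigma$. Then for every $c\in(0,\sigma-\chi)$ there are $R>0$ and a neighborhood $U$ of $x_0$ in $K$ such that (3) holds.*

*Proof* Choose $\chi<\alpha<\delta<\beta<\sigma$ with $\beta-\delta>c$. Let $\mathcal{T}$ be the convex hull of a finite $\alpha$-net contained in $\mathcal{T}_0$. It is a compact convex subset of $\mathcal{T}_0$. Take $\Delta$ corresponding to $\kappa=(\delta-\alpha)/2$, and put $R=\min\{\Delta,1\}$ and $K'=K\cap B_X(x_0,R)$.

Since $\alpha+\kappa<\delta$, hypothesis (1) holds on $K'$. Since $K'-x_0\supset R\big(K\cap B_X(x_0,1)-x_0\big)$, hypothesis (2) holds for $K'$ with $r=\beta R$. Now apply Theorem 2 to $K'$, which is a neighborhood of $x_0$ in $K$. □

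The proof of Theorem 2 uses slightly less than its hypotheses. The space $Y$ need not be complete, the inequality in (1) need not be strict, and the convex set $\mathcal{T}$ need only be totally bounded. Our detailed comparison is with the proof in [4]; we have not compared the argument line by line with those in [5, 6]. It needs no selection theorem, fixed point theorem, variational principle or regularity criterion, and the Hahn–Banach theorem is used only in $\mathbb{R}^m$.
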